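\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cperp}{\perp\!\!\!\perp}
\newcommand{\ncperp}{\not\!\perp\!\!\!\perp}

\title{Design of Soft Experiments for Discovering\\ the Entire Directed Mixed Graph}
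\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study causal discovery by soft interventions in nonparametric structural causal models whose graph is a directed mixed graph (DMG), with cycles and arbitrary latent confounding. Each real-valued variable can be pushed by a dose whose effect is monotone and of full range, but otherwise unknown. A soft experiment randomizes the dose and lets it respond slightly to the variable it acts on. For stable models, we show that $m+1$ such experiments determine the outcome of a hard intervention on $m$ variables exactly, although none of them removes an edge. Under edge faithfulness, $n+1$ soft experiments fixed in advance recover the entire DMG on $n$ variables, including bidirected edges inside two-cycles. This number is optimal: $n$ experiments do not suffice, even if they are chosen adaptively and analyzed by arbitrary tests. Hard experiments analyzed by conditional-independence tests can require $\lfloor n^2/4\rfloor$. If doses act additively and at most $c<n$ variables lie on cycles, the optimal number is $\max\{1,c\}$. Finally, in smooth models and under a non-cancellation condition, all directed edges can be recovered with arbitrarily small doses, provided that a dose may respond to a second variable.
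\end{abstract}

\section{Introduction}
\label{sec:intro}

Feedback and hidden common causes often occur in the same system. Genes regulate one another in loops while sharing unmeasured regulators, and prices and quantities adjust to each other while sharing unmeasured shocks. The causal structure of such a system is a directed mixed graph (DMG), in which directed edges may form cycles and bidirected edges mark latent confounding \citep{bongers2021}. Without functional restrictions, this graph can only be learned by experiment.

\citet{xu2025} gave a nonparametric experimental design for DMGs. It uses hard interventions, which cut each target off from all of its causes. It recovers every edge except the double-adjacent bidirected edges, those whose endpoints also form a directed two-cycle. They also proved that methods based on conditional-independence (CI) tests need $\lfloor n^2/4\rfloor$ hard experiments in the worst case. Among the problems they leave open are the design of soft experiments, the recovery of double-adjacent edges, and lower bounds for tests that compare different experiments.

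Soft experiments matter because many real treatments push a variable without taking control of it. They also appear to be much weaker than hard ones. Every loop stays closed and every confounder stays attached, so the inducing paths that a hard design is built to break are never broken. Accordingly, earlier guarantees for soft interventions with latent confounding either stop at an equivalence class or assume a special form for the mechanisms.

We show that a simple family of soft experiments loses nothing. The experimenter gives variable $X_i$ the dose
\[
Z_i=S_i-k\,h(X_i).
\]
Here $S_i$ is a recorded random setting, $h$ is a fixed bounded increasing function, and the gain $k\ge0$ may be as small as we like. The dose may interact in an unknown way with the parents of $X_i$ and with noise of any dimension. Each unit is measured only once.

The idea is as follows. As the settings vary, a given unit passes through every value of the targets, just as it does in a hard experiment. It does so with a Jacobian weight that depends on its hidden characteristics, and this weight is the source of bias. With $m$ targets, the weight is a polynomial of degree $m$ in $k$ whose leading coefficient is the same for all units. An $m$-th finite difference in the gain therefore removes the bias exactly. Table~\ref{tab:main} lists the resulting bounds.

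\begin{table}[htbp]
\centering\small
\begin{tabular}{l|l|c|c}
\hline
\textbf{Target} & \textbf{Cost} & \textbf{Lower bound} & \textbf{Upper bound}\\
\hline
$P_{do(I)}$, $|I|=m<n$ & Number & $m+1$ (Cor.~\ref{cor:lower}) & $m+1$ (Thm.~\ref{thm:simulate})\\
Entire DMG & Number & $n+1$ (Thm.~\ref{thm:lower}) & $n+1$ (Thm.~\ref{thm:main})\\
Entire DMG, additive doses & Number & $c$ (Thm.~\ref{thm:lowerAdd}) & $c$ (Thm.~\ref{thm:additive})\\
Entire DMG, in-degree $\le d$ & Size & $d$ (Cor.~\ref{cor:lower}) & $2d+2$ (Thm.~\ref{thm:size})\\
Directed edges, probe experiments & Dose & --- & arbitrarily small (Thm.~\ref{thm:weak})\\
\hline
\end{tabular}
\caption{Summary of results. Here $n$ is the number of variables, and $c$, with $2\le c<n$, bounds the number of variables on directed cycles. The lower bounds allow adaptive designs and arbitrary tests.}
\label{tab:main}
\end{table}

Our contributions are the following.
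\begin{itemize}
\item \textbf{Recovery of the entire graph.} A hard experiment on $m$ variables can be replaced by $m+1$ soft experiments on the same variables. Taking $m=n$ gives one design, independent of the graph, that finds every directed and bidirected edge. No continuity in the parents or in the noise is needed.
\item \textbf{Exactly matching lower bounds.} For any $n$ soft experiments, we construct two admissible models with different graphs and identical outcomes. For additive doses the exact answer is instead the number of variables on cycles. In particular, shift interventions alone do not identify nonlinear cyclic models with confounding.
\item \textbf{Arbitrarily weak experiments.} The results above use settings of full support, as hard designs do. For the directed edges we remove this requirement. Closing a weak artificial loop from $X_i$ back to $X_j$ isolates the direct effect of $X_j$ on $X_i$, whatever the other paths and confounders are.
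\end{itemize}
All statements concern population distributions. Our assumptions are not those of \citet{xu2025}. We need real-valued variables, monotone doses, and a stability condition stronger than simplicity. On the other hand, we assume only one dependence per edge in place of $d$- or $\sigma$-faithfulness.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:unbounded} gives designs that attain them. Section~\ref{sec:bounded} treats experiments of bounded size and of bounded dose. Section~\ref{sec:conclusion} concludes.

\section{Related Work}
\label{sec:related}

\subsection{Causal structure learning with experiments}

\textbf{Hard interventions.}
Designs with identification guarantees are known for acyclic models with confounders \citep{kocaoglu2017,addanki2020} and for cyclic models without confounders \citep{mokhtarian2023}. For models with both, \citet{hyttinen2012} treat the linear case and \citet{xu2025} the nonparametric case. The latter paper is our starting point, and we adopt its two cost measures, the number of experiments and their size.

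\textbf{Soft interventions.}
For acyclic models without confounders, one experiment with simultaneous soft interventions suffices \citep{eberhardt2007}. With confounders, \citet{kocaoglu2019} characterize the equivalence class that remains, and the constraint-based framework of \citet{mooij2020} also allows cycles. \citet{rothenhausler2015} identify linear cyclic models with confounders from shift interventions of unknown strength. \citet{turkoglu2026} treat nonlinear cyclic models with independent additive noise and unknown targets, and recover an interventional equivalence class. These papers assume less control over the intervention than we do. We choose the dosing rule, and in return obtain the exact graph with no parametric or additive-noise assumption.

\subsection{Identification in equilibrium models}

A randomized dose is an instrumental variable. Control functions identify triangular models with a scalar first-stage disturbance \citep{imbens2009}, but they extend to simultaneous equations only under a separability condition \citep{blundell2014}. \citet{kasy2014} proposed to use only monotonicity in the instrument, and \citet{hoderlein2017} showed that this is not enough without a further restriction. Our lower bounds exploit the same difficulty, namely that units respond to an instrument at different rates. Our upper bounds overcome it by design, for many variables that are determined jointly.

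Modular response analysis \citep{kholodenko2002} recovers the Jacobian of a single deterministic system from small perturbations. Theorem~\ref{thm:weak} can be read as a counterpart for heterogeneous populations in which no unit is measured twice. Our stability condition is the $P$-function property of \citet{more1973}, which builds on \citet{gale1965}. Lemma~\ref{lem:stable} collects facts of a kind that is standard in that theory.

\section{Preliminaries and Problem Description}
\label{sec:prelim}

\subsection{Graphs and Generative Model}

Let $V=\{1,\dots,n\}$ with $n\ge2$. A DMG $\cG=(V,\bD,\bB)$ has directed edges $(j,i)\in\bD$ and bidirected edges $[i,j]\in\bB$, and no self-loops. We write $Pa(i)$ for the parents of $i$ and $N$ for the standard normal distribution function. ``Increasing'' always means strictly increasing.

\begin{definition}[Dosed SCM]
A dosed structural causal model has a vector $U$ of independent exogenous variables, with values in standard Borel spaces, and real variables satisfying
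\[
X_i=f_i(X_{Pa(i)},U^i,Z_i),\qquad i\in V .
\]
Here $U^i$ is a subvector of $U$, the function $f_i$ is Borel, and $f_i$ is an increasing bijection of $\R$ in the \emph{dose} $Z_i$. Its DMG has the edge $(j,i)$ if $j\in Pa(i)$, and the edge $[i,j]$ if $U^i$ and $U^j$ share a component. The doses are \emph{additive} if $f_i(\cdot,\cdot,z)=f_i(\cdot,\cdot,0)+z$ for all $i$.
\end{definition}

The untreated system is the case $Z=0$. We call a value $u$ of $U$ a \emph{unit}.

\begin{definition}[Holding dose]
For $x\in\R^n$, the holding dose $g_i(x,u)$ is the unique $z$ with $f_i(x_{Pa(i)},u^i,z)=x_i$.
\end{definition}

The structural equations then read $g(X,U)=Z$. The function $g_i$ is Borel, depends only on $(x_i,x_{Pa(i)},u^i)$, and is an increasing bijection in $x_i$. Conversely, any such $g_i$ defines a mechanism $f_i$. We often omit the argument $u$.

\begin{assumption}[Stability]
\label{ass:stable}
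For every unit:
\begin{itemize}
\item[(S)] for all $A\subseteq V$ and all $x_{V\setminus A}$, the map $x_A\mapsto g_A(x)$ is a bijection of $\R^A$;
\item[(P)] for all $x\ne x'$ there is an $i$ with $(x_i-x_i')(g_i(x)-g_i(x'))>0$.
\end{itemize}
\end{assumption}

Condition (S) says that the model is simple, in the sense of \citet{bongers2021}, at every constant dose. The next lemma shows that (P) is exactly what keeps it simple when the doses respond to the variables. For continuous nondecreasing functions $\psi_1,\dots,\psi_n$, write $g+\psi$ for the map $x\mapsto(g_i(x)+\psi_i(x_i))_{i\in V}$.

\begin{lemma}
\label{lem:stable}
Fix a unit.
\begin{itemize}
\item[(a)] Suppose that $g$ satisfies (S) and (P). Fix $i\in A\subseteq V$, $x_{V\setminus A}$ and $z_{A\setminus i}$. Let $x(\xi)$ be the solution of $x_i=\xi$, $g_{A\setminus i}(x)=z_{A\setminus i}$. Then $\rho(\xi)=g_i(x(\xi))$ is an increasing homeomorphism of $\R$.
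\item[(b)] If $g$ satisfies (S) and (P), then so does every $g+\psi$. Conversely, if every $g+\psi$ satisfies (S), then $g$ satisfies (S) and (P).
\item[(c)] Both conditions hold if the equations of the unit are acyclic. They also hold if, for some $\theta<1$, every $f_i$ is $\theta$-Lipschitz in $x$ for the maximum norm at every dose.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By (S) for $A\setminus i$ the point $x(\xi)$ is well defined, and by (S) for $A$ the map $\rho$ is a bijection. Apply (P) to $x(\xi)$ and $x(\xi')$ with $\xi\neq\xi'$. For $j\ne i$, either $x_j$ or $g_j$ takes the same value at both points, so the index given by (P) is $i$. Hence $\rho$ is increasing, and an increasing bijection of $\R$ is a homeomorphism.

(b) Adding $\psi$ clearly preserves (P). For (S), we add one function $\psi_i$ at a time. Sets $A\not\ni i$ are unaffected. If $i\in A$, the system reduces by (a) to $\rho(\xi)+\psi_i(\xi)=z_i$, which has exactly one solution.

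For the converse, suppose that (P) fails for $x\ne x'$. Let $A=\{i:x_i\ne x_i'\}$. For $i\in A$, let $\psi_i$ be linear with slope $-(g_i(x)-g_i(x'))/(x_i-x_i')\ge0$. Then $(g+\psi)_A$ takes the same value at $x$ and $x'$, contradicting (S).

(c) By (b), it suffices to solve uniquely the equations $g_i(x)+\psi_i(x_i)=s_i$, $i\in A$. Each has a unique solution $x_i=F_i(x_{Pa(i)})$ in its own variable. This settles the acyclic case. In the Lipschitz case, suppose that $F_i(x)\ge F_i(x')$ and put $z'=s_i-\psi_i(F_i(x'))$. Since $s_i-\psi_i(F_i(x))\le z'$,
\[
F_i(x)-F_i(x')\le f_i(x,z')-f_i(x',z')\le\theta\|x-x'\|_\infty .
\]
Banach's fixed-point theorem now applies.
\end{proof}

The solutions considered below are Borel functions of the unit and of the other inputs, because their graphs are Borel.

\subsection{Intervention and Experiment}

\begin{definition}[Soft experiment]
\label{def:soft}
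A soft experiment has a target set $I\subseteq V$ and a nondecreasing $C^1$ function $\psi_i$ for each $i\in I$. Settings $S=(S_i)_{i\in I}$ are drawn independently of $U$ from a distribution chosen by the experimenter, and the doses are
\[
Z_i=S_i-\psi_i(X_i)\quad(i\in I),\qquad Z_i=0\quad(i\notin I).
\]
The \emph{outcome} is the joint law of $(S,X)$, the \emph{size} is $|I|$, and $\psi_i'$ is the \emph{gain} at $i$.
\end{definition}

By Lemma~\ref{lem:stable} the outcome is well defined, and $Z$ is a known function of $(S,X)$. The experiment replaces $g_i$ by $g_i+\psi_i$, so it keeps every dependence of $X_i$ on its parents and its noise. As in a hard experiment, one scalar is randomized per target. Passive observation is the experiment with $I=\varnothing$.

\begin{example}[Partial knockdown]
With additive doses and $\psi_i(x)=kx$, the new mechanism is
\[
X_i=\lambda f_i(X_{Pa(i)},U^i,0)+\lambda S_i,\qquad \lambda=1/(1+k).
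\]
A fraction $\lambda$ of the natural mechanism survives, and a recorded input is added. The case $\lambda=1$ is a shift intervention. A hard intervention would have $\lambda=0$, which is not allowed.
\end{example}

\subsection{Open-loop Distribution and Faithfulness}

Throughout, $\Xi$ is a standard normal vector in $\R^n$, independent of $U$.

\begin{definition}[Open-loop distribution]
For $I\subseteq V$, let $X$ solve $X_I=\Xi_I$ and $g_{V\setminus I}(X,U)=0$, and put $Z_I=g_I(X,U)$. We write $Q_I$ for the law of $(X,Z_I)$, and $Q=Q_V$.
\end{definition}

The $X$-marginal of $Q_I$ is the hard-interventional distribution $P_{do(I)}$. Under $Q$, the vector $X$ is independent of $U$, and $Z_i$ is a function of $(X_i,X_{Pa(i)},U^i)$. Hence, for $i\ne j$,
\begin{equation}
\label{eq:markov}
(j,i)\notin\bD\ \Rightarrow\ (Z_i\cperp X_j\mid X_{V\setminus j})_Q,
\qquad
[i,j]\notin\bB\ \Rightarrow\ (Z_i\cperp Z_j\mid X)_Q .
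\end{equation}

\begin{assumption}[Edge faithfulness]
\label{ass:faithful}
The converses of both implications in \eqref{eq:markov} hold.
\end{assumption}

\begin{remark}
We have $g_i(x,u)\ge0$ if and only if $f_i(x_{Pa(i)},u^i,0)\le x_i$. So the condition for a directed edge $(j,i)$ holds as soon as $X_i$ and $X_j$ are dependent given the other variables in $P_{do(V\setminus i)}$. The same is true for a bidirected edge with no directed edge between its endpoints, using $P_{do(V\setminus\{i,j\})}$. For the remaining bidirected edges, the condition takes the place of the faithfulness required by the do-see test of \citet{kocaoglu2017}. For a model $X_i=b_i(X_{Pa(i)})+\eps_i+Z_i$ with continuous $b_i$, Assumption~\ref{ass:faithful} only says that $b_i$ depends on each parent and that confounded noises are dependent.
\end{remark}

\subsection{Problem Description}

Let $\fM_n$ be the class of dosed SCMs on $V$ that satisfy Assumptions~\ref{ass:stable} and~\ref{ass:faithful}. Let $\fA_{n,c}\subseteq\fM_n$ consist of the models with additive doses and at most $c$ vertices on directed cycles. An algorithm chooses soft experiments, possibly adaptively, and receives their outcomes. It \emph{learns} a class if it returns the correct DMG for every model in the class. It may use the outcomes in any way. We ask for the least worst-case number of experiments with which each class can be learned.

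\section{Lower Bounds on the Number and Size of Experiments}
\label{sec:lower}

We construct pairs of models in which $X$ has the same law for every fixed setting $s\in\R^n$. An untargeted variable is covered by taking $\psi_i=0$ and $s_i=0$. In this section, $k_i=\psi_i'$ denotes the gain function of the experiment under consideration, and $k_i^r$ that of the $r$-th experiment of a design. In a formula for the density of $X$, functions of $(x_i,z_i)$ are evaluated at $z_i=s_i-\psi_i(x_i)$.

We first record a criterion for checking Assumption~\ref{ass:faithful}.

\begin{lemma}
\label{lem:visible}
Let $l\ne o$. Suppose that under $Q$, given $X=x$, the pair $(Z_l,Z_o)$ has density
\[
q_l(z_l\mid x)\,q_o(z_o\mid x_o)+R(x,z_l,z_o),
\]
where $q_l>0$ and $q_o$ are probability densities. Suppose that $R$ is continuous, that it vanishes when $|x_l|$ or $|z_l|$ exceeds some constant, and that $\bar R=\int R\,dz_l$ is not identically zero. Then $(Z_o\ncperp X_l\mid X_{V\setminus l})_Q$ and $(Z_o\ncperp Z_l\mid X)_Q$.
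\end{lemma}

\begin{proof}
Given $X=x$, the density of $Z_o$ is $q_o+\bar R$. This differs from $q_o$ for all $x$ in a nonempty open set. The density becomes $q_o$ if $x_l$ is moved far away. It also becomes $q_o$ if we condition on $|Z_l|$ being large, an event of positive probability.
\end{proof}

\subsection{Lower Bound for General Doses}

The \emph{null model} $\cM_0$ has $g_i=a_ix_i-\eps_i$, where $a_i$ is uniform on $\{1,2\}$, $\eps_i$ is standard normal, and all these variables are independent. Its DMG is empty, and $\cM_0\in\fM_n$. We perturb it with two devices.

\begin{lemma}
\label{lem:blocks}
\begin{itemize}
\item[(a)] Let $e:\R\to\R$ be continuous, and let $\beta:\R^2\to\R$ be continuous with compact support. There is a bounded Borel function $W_i[e,\beta]$ of $(x_i,a_i,\eps_i)$ such that, if $i$ has its null mechanism, then
\begin{align*}
\E[W_i;\,X_i\in dx_i]&=(k_i(x_i)-e(x_i))\,\beta(x_i,z_i)\,dx_i &&\text{in a soft experiment},\\
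\E[W_i;\,g_i\in dz_i]&=\beta(x_i,z_i)\,dz_i &&\text{when $x_i$ is held fixed}.
\end{align*}
\item[(b)] Let $\alpha:\R^2\to\R$ be smooth with compact support. For all sufficiently small $|w|$, the equation
\[
N(a_ix_i-z_i)+w\,\alpha(x_i,z_i)=N(\eps_i)
\]
defines a mechanism for $i$, the null mechanism \emph{tilted by} $w\alpha$. Tilting adds $w(\partial_x-k_i\partial_z)\alpha$ to the density of $X_i$ in a soft experiment. It adds $-w\,\partial_z\alpha$ to the density of the holding dose at $x_i$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Put $\omega_1=2+e(x_i)$ and $\omega_2=-1-e(x_i)$, and define
\[
W_i=2\,\omega_{a_i}\,\beta(x_i,a_ix_i-\eps_i)/N'(\eps_i).
\]
This is bounded, because $x_i$ and $\eps_i$ are bounded where the factor $\beta$ is nonzero. Given $a_i=a$, the variable $X_i$ has density $(a+k_i)N'(ax_i-z_i)$, and the holding dose has density $N'(ax_i-z_i)$. The claims follow from $\sum_a\omega_a(a+k_i)=k_i-e$ and $\sum_a\omega_a=1$.

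(b) Call the left side $G(x_i,z_i)$. For small $|w|$ we have $\partial_xG>0>\partial_zG$ everywhere, and $G$ maps $\R$ onto $(0,1)$ in each argument. So the equation defines an increasing bijection $z_i\mapsto x_i$. The variable $N(\eps_i)$ is uniform. Hence, given $a_i$, the distribution function of $X_i$ is $G(x_i,s_i-\psi_i(x_i))$, and $\Pr(g_i\ge z_i)=G(x_i,z_i)$. Differentiating gives both claims.
\end{proof}

Below, $w$ is a small constant $\eta>0$ times a bounded function of other variables and their noises. We fix a smooth, compactly supported $\chi\ge0$ on $\R^2$ with $\chi(0,0)>0$, and write $\chi_l=\chi(x_l,z_l)$ and $\bar\chi_l=\int\chi_l\,dz_l$.

\begin{lemma}
\label{lem:star}
Let $\varnothing\ne L\subset V$ and $o\notin L$, and let $e_l$, $l\in L$, be continuous functions. There is a model $\cM_1\in\fM_n$ whose edges are $(l,o)$ and $[l,o]$ for $l\in L$, with the following properties. Every soft experiment with $k_l\equiv e_l$ for at least one $l\in L$ has the same outcome in $\cM_1$ as in $\cM_0$. The two models have different $P_{do(L)}$.
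\end{lemma}

\begin{proof}
Tilt the mechanism of $o$ by $\eta\prod_{l\in L}W_l[e_l,\chi]\cdot\chi_o$ and keep the other null mechanisms. The model is acyclic, hence stable. The vertices outside $L\cup\{o\}$ are unchanged and independent of the rest. By Lemma~\ref{lem:blocks} and the independence of the vertices in $L$, the density of $(X_L,X_o)$ changes by
\[
\eta\prod_{l\in L}(k_l-e_l)\chi_l\cdot(\partial_x-k_o\partial_z)\chi_o .
\]
This vanishes if some $k_l\equiv e_l$. The density of $(Z_L,Z_o)$ given $X=x$ under $Q$ changes by $-\eta\prod_l\chi_l\cdot\partial_z\chi_o$. So Lemma~\ref{lem:visible} applies to each pair $(l,o)$, and $\cM_1\in\fM_n$. Finally, under $do(X_L=x_L)$ the distribution function of $X_o$ changes by $\eta\prod_l\bar\chi_l\cdot\chi(x_o,0)$, which is positive near the origin.
\end{proof}

In this construction each vertex other than $o$ hides the edges from one experiment, which accounts for $n-1$ experiments. To defeat one more, we use a two-cycle.

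\begin{theorem}
\label{thm:lower}
For any $n$ soft experiments, there is a model $\cM_1\in\fM_n$ with a nonempty DMG that has the same outcome as $\cM_0$ in all of them.
\end{theorem}

\begin{proof}
For $i=1,2$, let $\Delta_i=k_i^2-k_i^1$ be the difference between the gains of the first two experiments at vertex $i$.

\textbf{Case I: $\Delta_1\equiv0$ or $\Delta_2\equiv0$.} After exchanging the vertices $1$ and $2$ if necessary, $\Delta_2\equiv0$. Apply Lemma~\ref{lem:star} with $o=1$, $L=\{2,\dots,n\}$ and $e_l=k_l^l$. Experiment $r\ge2$ has gain $e_r$ at vertex $r$, and experiment $1$ has gain $e_2$ at vertex $2$.

\textbf{Case II: neither function vanishes identically.} For $i=1,2$, choose a smooth, nonzero $\alpha_i\ge0$ with compact support in the open set $\{(x,z):\Delta_i(x)\ne0\}$. Put
\[
\beta_i=(\partial_x-k_i^2\partial_z)\alpha_i\big/\Delta_i,\qquad W=\prod_{l\ge3}W_l[k_l^l,\chi].
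\]
Each $\beta_i$, extended by zero, is continuous with compact support. In $\cM_1$ the vertices $l\ge3$ keep their null mechanisms, and the vertices $1$ and $2$ share a fair coin $T$.
\begin{itemize}
\item If $T=1$, vertex $2$ keeps its null mechanism and vertex $1$ is tilted by $\eta\,W\,W_2[k_2^1,\beta_2]\,\alpha_1$.
\item If $T=2$, vertex $1$ keeps its null mechanism and vertex $2$ is tilted by $-\eta\,W\,W_1[k_1^1,\beta_1]\,\alpha_2$.
\end{itemize}
The equations of each unit are acyclic, so $\cM_1$ is stable. By Lemma~\ref{lem:blocks}, the density of $X$ in an experiment with gains $k$ changes by
\[
\frac\eta2\prod_{l\ge3}(k_l-k_l^l)\chi_l\cdot
\Big[(k_2-k_2^1)\,\beta_2\,(\partial_x-k_1\partial_z)\alpha_1-(k_1-k_1^1)\,\beta_1\,(\partial_x-k_2\partial_z)\alpha_2\Big].
\]
In experiment $r\ge3$, the factor with $l=r$ vanishes. In experiment $1$, both terms in the bracket vanish. In experiment $2$, the bracket equals $\Delta_2\beta_2\Delta_1\beta_1-\Delta_1\beta_1\Delta_2\beta_2=0$. So all $n$ outcomes agree with those of $\cM_0$.

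It remains to check Assumption~\ref{ass:faithful}. The edges of $\cM_1$ are $(l,o)$ and $[l,o]$ for $o\in\{1,2\}$ and $l\ne o$. Under $Q$, the density of $Z$ given $X=x$ differs from the positive product density of $\cM_0$ by
\[
\frac\eta2\prod_{l\ge3}\chi_l\cdot\big[\beta_1\,\partial_z\alpha_2-\beta_2\,\partial_z\alpha_1\big].
\]
This function is continuous with compact support. Its integral over $z_2,\dots,z_n$ is
\[
-\frac\eta2\prod_{l\ge3}\bar\chi_l\cdot\frac{\bar\alpha_2'(x_2)}{\Delta_2(x_2)}\cdot\partial_z\alpha_1,
\qquad\text{where }\bar\alpha_2(x)=\int\alpha_2(x,z)\,dz .
\]
The integral is not identically zero, because $\bar\alpha_2$ is nonzero with compact support. Lemma~\ref{lem:visible} therefore applies to $o=1$ and every $l\ne1$. The case $o=2$ is symmetric.
\end{proof}

\begin{corollary}
\label{cor:lower}
\begin{itemize}
\item[(a)] Every algorithm that learns $\fM_n$ performs at least $n+1$ experiments on $\cM_0$.
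\item[(b)] If $1\le|I|=m<n$, then $m$ soft experiments do not determine $P_{do(I)}$ over $\fM_n$.
\item[(c)] If $1\le d<n$, then no number of soft experiments of size less than $d$ learns the models in $\fM_n$ of in-degree at most $d$.
\end{itemize}
\end{corollary}

\begin{proof}
Run the algorithm on $\cM_0$, with its random choices fixed if it makes any. On a model with the same outcomes in the chosen experiments, it makes the same choices and gives the same answer. For (a), such a model is given by Theorem~\ref{thm:lower}. For (b), use Lemma~\ref{lem:star} with $L=I$, assigning one experiment to each $l\in L$. For (c), use it with $|L|=d$ and all $e_l\equiv0$, and note that each experiment leaves some vertex of $L$ untargeted.
\end{proof}

\subsection{Lower Bound for Additive Doses}

With additive doses, all units have the same direct response to a dose. Their equilibrium responses can still differ, because the strength of a feedback loop may vary between units.

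\begin{theorem}
\label{thm:lowerAdd}
Let $2\le c<n$. There is a model $\cM_0'\in\fA_{n,c}$ such that, for any $c-1$ soft experiments, some model in $\fA_{n,c}$ has a different DMG and the same outcomes.
\end{theorem}

\begin{proof}
\textbf{The base model.} Let $C=\{1,\dots,c\}$ and $o=c+1$. For each $A\subseteq C$ with $|A|\ge2$, let $B_A$ be one half of the $c\times c$ adjacency matrix of a directed cycle with vertex set $A$. Let $B$ be uniform on the set $\mathcal B$ consisting of these matrices and the zero matrix. Let $\eps_C$ be an independent centered Gaussian vector with positive correlations and density $\gamma>0$. The model $\cM_0'$ is
\[
X_C=BX_C+\eps_C+Z_C,\qquad X_i=\eps_i+Z_i\quad(i\notin C),
\]
with independent standard normal $\eps_i$ for $i\notin C$. It is stable by Lemma~\ref{lem:stable}(c). Its DMG consists of all directed and bidirected edges within $C$. For distinct $i,j\in C$, the mean of $g_i(x,U)$ depends on $x_j$, because $\E B_{ij}>0$. Also, $g_i(x,U)$ and $g_j(x,U)$ are correlated for $x$ near $0$. So $\cM_0'\in\fA_{n,c}$.

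Put $\lambda_l=1/(1+k_l(x_l))\in(0,1]$. Given $B$, the density of $X_C$ in a soft experiment is
\begin{equation}
\label{eq:blockdensity}
\gamma(x_C-Bx_C-z_C)\;p_B(\lambda)\prod_{l\in C}(1+k_l),\qquad p_B(\lambda)=\det(\mathrm{Id}-\mathrm{diag}(\lambda)B).
\end{equation}
Here $p_0=1$ and $p_{B_A}=1-2^{-|A|}\prod_{l\in A}\lambda_l$. These polynomials form a basis of the polynomials that are affine in each $\lambda_l$ and have no terms of degree one.

\textbf{A polynomial that vanishes on the design.} Fix $x_C$, and let $\lambda^1,\dots,\lambda^{c-1}$ be the vectors $\lambda$ of the given experiments. For $i<c$, define
\[
P_c=\prod_{l<c}\Big(1-\frac{\lambda_l}{\lambda_l^l}\Big),\qquad
P_i=\Big(1-\frac{\lambda_c}{\lambda_c^i}\Big)\prod_{l<c,\ l\ne i}\Big(1-\frac{\lambda_l}{\lambda_l^l}\Big),\qquad
P=P_c+\sum_{i<c}\frac{\lambda_i}{\lambda_i^i}P_i .
\]
Each of $P_1,\dots,P_c$ vanishes at every $\lambda^r$, and hence so does $P$. Since $P_i$ does not involve $\lambda_i$, the polynomial $P$ is affine in each variable. Its terms of degree one cancel, and $P(0)=1$. Thus $P=\sum_{B\in\mathcal B}\omega_B(x_C)\,p_B$, with continuous coefficients satisfying $\sum_B\omega_B=1$.

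\textbf{The second model.} Let
\[
W=|\mathcal B|\,\omega_B(x_C)\prod_{l\in C}\chi(x_l,g_l(x,U))\big/\gamma(\eps_C),
\]
a bounded function of $(x_C,B,\eps_C)$. Let $\alpha$ be a nonzero smooth function on $\R$ with compact support. Replace the mechanism of $o$ by $X_o=Y+Z_o$, where $Y$ solves $N(Y)+\eta W\alpha(Y)=N(\eps_o)$ and $\eta>0$ is small. The doses remain additive and no cycle is added. Since $o$ has no children, every subsystem of every $g+\psi$ is still uniquely solvable. So the model is stable by Lemma~\ref{lem:stable}(b).

Given the variables and noises of $C$, the distribution function of $Y$ is $N+\eta W\alpha$. By \eqref{eq:blockdensity}, in experiment $r$,
\[
\E[W;\,X_C\in dx_C]=P(\lambda^r)\prod_{l\in C}(1+k_l^r)\chi_l\;dx_C=0 .
\]
So $Y$ is standard normal and independent of $X_C$, and the outcome is unchanged. Under $Q$, however, the density of $(Z_C,Z_o)$ given $X=x$ changes by $\eta\prod_{l\in C}\chi_l\cdot\alpha'(x_o-z_o)$, because $\sum_B\omega_B=1$. By Lemma~\ref{lem:visible}, the new edges $(l,o)$ and $[l,o]$, $l\in C$, satisfy Assumption~\ref{ass:faithful}. The edges within $C$ are unaffected.
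\end{proof}

\begin{remark}
The proof depends on an experiment only through its gains, and all shift interventions have gain zero. So already for $n=3$, the outcomes of all shift interventions together do not determine the directed edges. This contrasts with the linear case \citep{rothenhausler2015}.
\end{remark}

\section{Unbounded-size Experiment Design}
\label{sec:unbounded}

We now attain these lower bounds. Step 1 recovers the open-loop distribution and Step 2 reads the graph from it. Section~\ref{sec:additive} then shortens the design for additive doses.

\subsection{Step 1: Identify the Open-loop Distribution}

Only Assumption~\ref{ass:stable} is used in this step. Fix $I\subseteq V$ and a $C^1$ function $h$ with $h'>0$. We use the rules $\psi_i=k_ih$, where from now on the $k_i\ge0$ are constants. A \emph{test function} is a bounded Borel function $\varphi(x,z_I)$ that vanishes unless $(x_I,z_I)$ lies in some bounded set.

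We pass from the soft experiment to the hard one by clamping one variable at a time. For $A\subseteq I$ and $v\in\R^I$, let $x^{A,k}(v,u)$ be the unique solution of
\[
x_i=v_i\ \ (i\in A),\qquad g_i(x,u)+k_ih(x_i)=v_i\ \ (i\in I\setminus A),\qquad g_i(x,u)=0\ \ (i\notin I).
\]
For a fixed test function $\varphi$, define
\begin{equation}
\label{eq:J}
J_A(k)=\E\int_{\R^I}\varphi\big(x,g_I(x,U)\big)\Big|_{x=x^{A,k}(v,U)}\ \prod_{i\in A}h'(v_i)\,dv .
\end{equation}
The integrand is bounded, and it vanishes outside a bounded set of $v$ that does not depend on the unit. So $J_A(k)$ is finite. It depends only on $k_{I\setminus A}$.

\begin{lemma}
\label{lem:cut}
For $i\in I\setminus A$,
\[
J_A(k)=J_A(k)\big|_{k_i=0}+k_i\,J_{A\cup i}(k).
\]
Consequently,
\begin{equation}
\label{eq:expand}
J_\varnothing(k)=\sum_{A\subseteq I}J_A(0)\prod_{i\in A}k_i .
\end{equation}
\end{lemma}

\begin{proof}
Fix a unit and all $v_j$ with $j\ne i$. Let $x(\xi)$ be the solution $x^{A\cup i,k}$ with $v_i=\xi$, and put
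\[
\rho(\xi)=g_i(x(\xi)),\qquad \Phi(\xi)=\varphi\big(x(\xi),g_I(x(\xi))\big).
\]
None of these depends on $k_i$. By Lemma~\ref{lem:stable}(b), adding $k_jh(x_j)$ to $g_j$ for $j\in I\setminus(A\cup i)$ preserves (S) and (P). So $\rho$ is an increasing homeomorphism by Lemma~\ref{lem:stable}(a), and hence so is $\rho+k_ih$.

The solution $x^{A,k}$ with $v_i=s$ is $x(\xi)$, where $\rho(\xi)+k_ih(\xi)=s$. The image of Lebesgue measure under the inverse of an increasing homeomorphism is the Stieltjes measure of that homeomorphism. Therefore
\begin{equation}
\label{eq:onewire}
\int\Phi\big((\rho+k_ih)^{-1}(s)\big)\,ds=\int\Phi\,d\rho+k_i\int\Phi(\xi)h'(\xi)\,d\xi .
\end{equation}
Multiply by $\prod_{j\in A}h'(v_j)$, and integrate over the other $v_j$ and over the unit. This gives the first claim. Applying it to each $i\in I$ in turn gives \eqref{eq:expand}.
\end{proof}

\begin{theorem}
\label{thm:simulate}
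Let Assumption~\ref{ass:stable} hold, and let $|I|=m\ge1$ and $\kappa>0$. For $r=0,\dots,m$, consider the soft experiment on $I$ with $\psi_i=r\kappa N$ for all $i\in I$ and with settings drawn from a continuous positive density $p$. Write $\E_r$ for expectation in this experiment. Then, for every test function $\varphi$,
\begin{equation}
\label{eq:formula}
\E_{Q_I}[\varphi]=\frac1{m!\,\kappa^m}\sum_{r=0}^m(-1)^{m-r}\binom mr\,\E_r\!\left[\frac{\varphi(X,Z_I)}{p(S)}\right].
\end{equation}
In particular, these $m+1$ experiments determine $Q_I$ and $P_{do(I)}$.
\end{theorem}

\begin{proof}
Take $h=N$. In experiment $r$ we have $X=x^{\varnothing,k}(S,U)$ with $k=(r\kappa,\dots,r\kappa)$, and $Z_I=g_I(X,U)$. Since $S$ is independent of $U$, it follows that $\E_r[\varphi/p(S)]=J_\varnothing(r\kappa,\dots,r\kappa)$.

By \eqref{eq:expand}, the function $t\mapsto J_\varnothing(t,\dots,t)$ is a polynomial of degree at most $m$, and its coefficient of $t^m$ is $J_I$. Its $m$-th forward difference with step $\kappa$ is therefore $m!\,\kappa^mJ_I$. As $h'$ is the standard normal density, \eqref{eq:J} gives $J_I=\E_{Q_I}[\varphi]$. Finally, the indicators of bounded Borel sets are test functions, and they determine $Q_I$.
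\end{proof}

\begin{example}[A two-cycle]
Let $X_1=b_1(X_2,U)+Z_1$ and $X_2=b_2(X_1,U)+Z_2$ be a stable model with smooth $b_1,b_2$. For $I=\{1,2\}$, a change of variables gives
\[
J_\varnothing(t,t)=\E\int\varphi(x,g(x,U))\Big[(1+th'(x_1))(1+th'(x_2))-b_1'b_2'\Big]dx .
\]
The loop strength $b_1'b_2'$ may vary between units and be correlated with $g(x,U)$. The second difference in $t$ removes it.
\end{example}

\begin{remark}
Formula \eqref{eq:formula} is exact for every $\kappa>0$, and the feedback part of a dose never exceeds $m\kappa$. Each term is the mean of a bounded observable, with a bound that does not depend on the model or on $n$. The price of weak feedback is statistical, since the weights grow like $\kappa^{-m}$.
\end{remark}

\subsection{Step 2: Identify Directed and Bidirected Edges}

Under $Q$, each possible edge corresponds to one CI statement, whatever other edges join the same pair. Algorithm~\ref{alg:main} tests these statements.

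\begin{algorithm}[htbp]
\caption{Learning the entire DMG from $n+1$ soft experiments}
\label{alg:main}
\begin{algorithmic}
\REQUIRE a step $\kappa>0$ and a continuous positive density $p$ on $\R^n$
\ENSURE $\hat\cG=(V,\hat\bD,\hat\bB)$
\FOR{$r=0,\dots,n$}
\STATE Draw $S\sim p$, apply $Z_i=S_i-r\kappa N(X_i)$ to every $i\in V$, and record $(S,X)$
\ENDFOR
\STATE Compute $Q$ from \eqref{eq:formula} with $I=V$
\STATE $\hat\bD\leftarrow\{(j,i): j\ne i,\ (Z_i\ncperp X_j\mid X_{V\setminus j})_Q\}$
\STATE $\hat\bB\leftarrow\{[i,j]: j\ne i,\ (Z_i\ncperp Z_j\mid X)_Q\}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:main}
Algorithm~\ref{alg:main} returns the entire DMG of every model in $\fM_n$. For every $n\ge2$, the least number of soft experiments with which $\fM_n$ can be learned, adaptively or not, is exactly $n+1$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:simulate} recovers $Q$. By \eqref{eq:markov} and Assumption~\ref{ass:faithful}, $\hat\bD=\bD$ and $\hat\bB=\bB$. The lower bound is Corollary~\ref{cor:lower}(a).
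\end{proof}

\begin{remark}
The design simulates the hard intervention on all of $V$. Performed directly, that intervention reveals nothing, because it overwrites the output of every mechanism. The simulated version also yields the holding doses, and these describe all $n$ mechanisms jointly. This is why there is no need to isolate pairs of variables in separate experiments, and why double-adjacent edges need no special treatment.
\end{remark}

\subsection{Additive Doses}
\label{sec:additive}

\begin{theorem}
\label{thm:additive}
Let $0\le c<n$. Take any $\max\{1,c\}$ distinct numbers $k\ge0$. The soft experiments on $V$ with $\psi_i(x)=kx$ for all $i$, and with a continuous positive density of settings, learn $\fA_{n,c}$. No algorithm learns $\fA_{n,c}$ with fewer experiments.
\end{theorem}

\begin{proof}
Take $I=V$ and $h(x)=x$, and put $t_i=1+k_i$. Let $C$ be the unknown set of vertices on directed cycles. For $i\notin A$, we claim that
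\begin{equation}
\label{eq:noloop}
J_A(k)=t_i\,J_{A\cup i}(k)\qquad\text{if }i\notin C\text{ or }A=V\setminus i .
\end{equation}
It suffices to show that, in the proof of Lemma~\ref{lem:cut}, the parents of $i$ do not vary with $\xi$. Additivity then gives $\rho(\xi)=\xi-\text{const}$, and \eqref{eq:noloop} follows from \eqref{eq:onewire}. If $A=V\setminus i$, all parents are clamped. If $i\notin C$, all parents are non-descendants of $i$. The equations of the unclamped non-descendants involve only non-descendants and have a unique solution, which therefore does not depend on $\xi$. This proves the claim.

Applying \eqref{eq:noloop} to each $i\notin C$ gives $J_\varnothing=\prod_{i\notin C}t_i\cdot J_{V\setminus C}$. By Lemma~\ref{lem:cut}, $J_{V\setminus C}$ is affine in each $t_i$, $i\in C$. For fixed $t_i$, its coefficient of $\prod_{j\in C\setminus i}t_j$ is $J_{V\setminus i}$, which equals $t_iJ_V$ by \eqref{eq:noloop}. So its top coefficient is $J_V$, and it has no monomial of degree $|C|-1$. Setting all $k_i=k$ and $\lambda=1/(1+k)$, we obtain
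\[
\lambda^nJ_\varnothing(k,\dots,k)=J_V+\sum_{j=2}^{c}b_j\lambda^j
\]
for some constants $b_j$.

The right side has at most $\max\{1,c\}$ monomials. By Descartes' rule of signs, a nonzero polynomial of this form has fewer than $\max\{1,c\}$ positive roots. So the observed values of the left side determine
\[
J_V=\E\int\varphi(x,g(x,U))\,dx .
\]
Replacing $\varphi$ by $\varphi\prod_iN'(x_i)$ gives $\E_Q[\varphi]$, and Step 2 recovers the DMG. The lower bound is trivial for $c\le1$. For $c\ge2$ it follows from Theorem~\ref{thm:lowerAdd}, as in the proof of Corollary~\ref{cor:lower}.
\end{proof}

\section{Bounded Experiment Design}
\label{sec:bounded}

The designs above target every variable and use settings of full support. We now relax each requirement in turn.

\subsection{Bounded Size}

By Theorem~\ref{thm:simulate}, any design with hard experiments of size at most $M$ can be carried out in a stable model with soft experiments of the same size. The number of experiments grows by a factor of at most $M+1$. Using the holding doses as well, we recover the entire graph with a size that depends only on the in-degree.

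\begin{theorem}
\label{thm:size}
Let $2d+2\le M\le n$, and let $\cF$ be a family of $M$-subsets of $V$ such that every set of $2d+2$ vertices lies in a member of $\cF$. Then $(M+1)|\cF|$ soft experiments of size $M$ learn the models in $\fM_n$ of in-degree at most $d$.
\end{theorem}

\begin{proof}
Use Theorem~\ref{thm:simulate} to obtain $Q_I$ for every $I\in\cF$. If $I$ contains a set $A$ and all parents of its members, then $(X_I,Z_A)$ has the same law under $Q_I$ as under $Q$. Moreover, under $Q$ the law of $Z_A$ given $X$ then depends only on $X_I$.

Call $P\subseteq V\setminus i$ \emph{sufficient} for $i$ if $|P|\le d$ and $(Z_i\cperp X_{I\setminus(P\cup i)}\mid X_{P\cup i})_{Q_I}$ for every $I\in\cF$ containing $P\cup i$. The set $Pa(i)$ is sufficient. If $P$ is sufficient, choose $I\in\cF$ containing $P\cup Pa(i)\cup i$. It follows that under $Q$ the law of $Z_i$ given $X$ depends only on $X_{P\cup i}$. So $Pa(i)\subseteq P$ by Assumption~\ref{ass:faithful}, and $Pa(i)$ is the smallest sufficient set.

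For a pair $i\ne j$, choose $I\in\cF$ containing $\{i,j\}\cup Pa(i)\cup Pa(j)$. Then $[i,j]\in\bB$ if and only if $(Z_i\ncperp Z_j\mid X_I)_{Q_I}$.
\end{proof}

By Corollary~\ref{cor:lower}(c), the size cannot be reduced below $d$.

\subsection{Bounded Dose}
\label{sec:weak}

With small doses, a unit stays near its natural state, so no hard intervention can be simulated. Nevertheless, the directed edges can still be found. In this subsection we replace Assumption~\ref{ass:stable} by a smoothness condition. Write $Dg$ for the Jacobian of $g$ in $x$, and $\partial_jg_i$ for its entries.

\begin{assumption}[Bounded sensitivity]
\label{ass:smooth}
There is a constant $C_0$ such that, for every unit, $g$ is $C^1$ in $x$, $\det Dg>0$, and the operator norm of $(Dg)^{-1}$ is at most $C_0$ everywhere.
\end{assumption}

Fix any $\delta$ with $0<\delta\le1/(2C_0)$, and put $\kappa=\delta/n$.

\begin{definition}[Probe experiment]
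For $j\ne i$ and $0\le t\le\delta$, the $(j,i)$-probe with gain $t$ draws $S$ uniformly from $[-2\delta,2\delta]^n$, independently of $U$, and applies
\[
Z_i=S_i,\qquad Z_j=S_j-tN(X_i),\qquad Z_l=S_l-tN(X_l)\quad(l\ne i,j).
\]
\end{definition}

Every dose is at most $3\delta$ in absolute value. A probe falls outside Definition~\ref{def:soft} in one respect: the dose at $j$ reads $X_i$, which closes a weak loop through the possible edge $(j,i)$.

For bounded Borel functions $\varphi(x,z)$ that vanish unless $\|z\|_\infty\le\delta$, define
\[
\nu_{ij}(\varphi)=\E\big[\varphi(\Xi,g(\Xi,U))\,\partial_jg_i(\Xi,U)\big].
\]
With additive doses, $-\partial_jg_i=\partial f_i/\partial x_j$ is the direct effect of $X_j$ on $X_i$. Thus $\nu_{ij}$ records the average direct effect at each state among the units that a given small dose would bring to that state.

\begin{theorem}
\label{thm:weak}
Let Assumption~\ref{ass:smooth} hold.
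\begin{itemize}
\item[(a)] Write $\E_r$ for expectation in the $(j,i)$-probe with gain $r\kappa$. Then $\nu_{ij}(\varphi)$ is finite, and
\begin{equation}
\label{eq:probe}
\nu_{ij}(\varphi)=\frac{(4\delta)^n}{(n-1)!\,\kappa^{n-1}}\sum_{r=0}^{n-1}(-1)^{n-r}\binom{n-1}r\,\E_r\big[\varphi(X,Z)N'(X_j)\big].
\end{equation}
\item[(b)] Suppose that $\nu_{ij}\ne0$ for every edge $(j,i)$. This holds, for example, if along each edge $\partial_jg_i$ is always positive or always negative. Then fewer than $n^3$ probes, with all doses at most $3\delta$ in absolute value, identify $\bD$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $\Pi$ be the matrix with $\Pi_{ji}=1$, with $\Pi_{ll}=1$ for $l\ne i,j$, and with all other entries zero. Let $H(x)=\mathrm{diag}(N'(x_1),\dots,N'(x_n))$. For a fixed unit, the equations of the probe are $\Psi_t(x)=S$, where
\[
\Psi_t(x)=g(x)+t\,\Pi\,(N(x_1),\dots,N(x_n))^\top,\qquad D\Psi_t=Dg+t\,\Pi H .
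\]
Since $\|t\Pi H\|\le\delta\le1/(2C_0)$, the matrix $D\Psi_t$ is invertible and its inverse has norm at most $2C_0$. Its determinant is positive by continuity in $t$. By the theorem of \citet{hadamard1906}, a $C^1$ map of $\R^n$ whose Jacobian has a uniformly bounded inverse is a diffeomorphism of $\R^n$. So the probe has a unique equilibrium, at which $Z=g(X,U)$.

If $\|g(x)\|_\infty\le\delta$, then $\Psi_t(x)\in[-2\delta,2\delta]^n$. The change of variables $s=\Psi_t(x)$ therefore gives, for $t=r\kappa$,
\begin{equation}
\label{eq:area}
(4\delta)^n\,\E_r\big[\varphi(X,Z)N'(X_j)\big]=\E\int\varphi(x,g(x,U))\,N'(x_j)\det(Dg+t\,\Pi H)\,dx .
\end{equation}
The same identity for $|\varphi|$ shows that the right side converges absolutely.

Row $i$ of $\Pi$ is zero, so the determinant is a polynomial in $t$ of degree at most $n-1$. Its coefficient of $t^{n-1}$ is the determinant of the matrix with row $i$ taken from $Dg$ and all other rows taken from $\Pi H$. Only the transposition of $i$ and $j$ contributes to this determinant, so the coefficient is
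\[
-\,\partial_jg_i\prod_{l\ne j}N'(x_l).
\]
Now take the $(n-1)$-th forward difference of \eqref{eq:area} with step $\kappa$. The integrand on the right is a finite linear combination of integrable functions, and it equals
\[
-(n-1)!\,\kappa^{n-1}\,\varphi(x,g(x,U))\,\partial_jg_i(x,U)\prod_{l\in V}N'(x_l).
\]
This proves finiteness and \eqref{eq:probe}.

(b) If $(j,i)\notin\bD$, then $\partial_jg_i=0$ and $\nu_{ij}=0$. So $\bD=\{(j,i):\nu_{ij}\ne0\}$, and by (a) this set is determined by $n\cdot n(n-1)$ probes. For the sufficient condition, let $\varphi$ be the indicator of $\|z\|_\infty\le\delta$. The event $\|g(\Xi,U)\|_\infty\le\delta$ has positive probability, because $g$ is a diffeomorphism for every unit. If $\partial_jg_i$ has a fixed strict sign, it follows that $\nu_{ij}(\varphi)\ne0$.
\end{proof}

The next example shows that Theorem~\ref{thm:weak}(b) fails if each dose may read only its own variable. It also shows that arbitrarily weak probes can find edges that every hard experiment misses. \citet{eberhardt2014} discusses a discrete example in a similar spirit.

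\begin{example}[Edges invisible to all hard experiments]
Let $\eps_1$ be standard normal, and let $\eps$ be independent of it and uniform on the unit disc. Write $R(\theta)$ for the rotation of the plane by the angle $\theta$, and set
\[
X_1=\eps_1+Z_1,\qquad (X_2,X_3)=R(X_1)\,\eps+(Z_2,Z_3).
\]
In every hard experiment and every experiment of Definition~\ref{def:soft}, the vector $\eps$ is independent of $X_1$ and the settings. Hence $R(X_1)\eps$ is uniform on the disc and independent of them too. All these outcomes are therefore the same as in the model with $R(X_1)\eps$ replaced by $\eps$, which has no directed edges. Both models satisfy Assumption~\ref{ass:smooth}. In the first, $\partial_1g_2=x_3-g_3$ and $\partial_1g_3=g_2-x_2$. These are functions of $(x,g)$ that are almost surely nonzero. So $\nu_{21}\ne0$ and $\nu_{31}\ne0$, and the probes find both edges.
\end{example}

\section{Conclusion}
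\label{sec:conclusion}

In a stable system with monotone doses, a DMG can be learned without cutting any of its edges. Weighted averages in a soft experiment are polynomials in the gain, and their leading coefficients describe the corresponding hard experiment. This yields the entire graph from $n+1$ experiments, or from $\max\{1,c\}$ when doses are additive, and both numbers are optimal. A related identity recovers the directed edges from arbitrarily small doses.

Several questions remain open.
\begin{itemize}
\item \textbf{Sparse or unconfounded graphs.} Our lower bounds use confounding and vertices of large in-degree. We do not know the optimal number of soft experiments when either is excluded.
\item \textbf{Small doses.} We have not determined the least number of probes, nor which bidirected edges can be identified with bounded doses.
\item \textbf{Finite samples.} High-order differences amplify noise. The trade-off between the gain, the number of experiments and the number of units is unknown.
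\item \textbf{Discrete variables.} Our proofs need a dose that moves its target continuously, so they do not cover variables that can take only finitely many values.
\end{itemize}

\end{document}
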